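# Dynamic Online Learning from Subsampled Gradients: Minimax Rates via Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner tracks the constrained minimizer of a drifting smooth convex loss, but sees only a random fraction $p$ of the entries of each gradient. Such feedback is usually analyzed as unbiased noise, for which dynamic regret of order $T^{2/3}V^{1/3}$ is unavoidable over $T$ rounds with loss variation $V$. We show that missing entries are much less harmful than noise, and we determine their exact cost. Suppose that the learner solves $K$ linear programs per round and that the inradius of the feasible set is at least $r$ times its diameter. Up to absolute constants and the trivial cap $T$, the dimension-free minimax dynamic regret is**
$$\sqrt{TV/K}+\min\big\{T^{1/3}(V/p)^{2/3}r^{-1/3},\ T^{2/3}(V/p)^{1/3}\big\}.$$
**A Frank-Wolfe method attains this rate. With one linear program per round, it matches the exact-gradient rate $\sqrt{TV}$ while seeing a vanishing fraction of each gradient, and we find the sharp threshold for that fraction. The lower bound persists when the learner chooses which entries to see. Randomization is essential: on a ball, every deterministic choice of entries suffers regret of order $\sqrt{TV/p}$, even with projections.**

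***Index Terms*—Online learning, Frank-Wolfe algorithm, dynamic regret, partial feedback, minimax lower bounds.**

## I. Introduction

A system that follows drifting data has little time for each update, and two shortcuts are common. One replaces the projection onto the feasible set by a linear program, as in the Frank-Wolfe method. The other computes or transmits only some entries of the gradient. Kalhan et al. [1] combined the two, and extracted video backgrounds well from as few as 25% of the gradient entries. Their theory, however, leaves a wide gap between exact and partial feedback. This paper determines how much of that gap is real.

**Dynamic Regret and Partial Feedback:** In round $t$ a learner plays a point $x_t$ of a convex set $\mathcal X$ and pays a convex loss $F_t(x_t)$. Its dynamic regret is
$$\mathbf{Reg}_T^D=\sum_{t=1}^T h_t(x_t),\qquad h_t(x):=F_t(x)-\min_{u\in\mathcal X}F_t(u).\tag{1}$$
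Drift is measured by the loss variation [2]
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)|.\tag{2}$$
For bounded drift, [1] proves regret $\mathcal O(T^{1/2})$ with exact gradients and $\mathcal O(T^{5/6})$ with partial feedback. To return to $T^{1/2}$, its Meta-Frank-Wolfe scheme takes $T^2$ gradient samples and linear oracles per round.

That analysis models partial feedback as unbiased noise. In this model no method with one sample per round beats $T^{2/3}V_T^{1/3}$ [2]. But a subsampled gradient is exact in the entries that it shows, and the other entries were seen a short while ago. Whether these old entries remain useful is unclear, because (2) constrains values, and only on $\mathcal X$. We show that the answer depends on the relative inradius $r$ of $\mathcal X$. If $V_T\le V$, the minimax regret is of order
$$\mathcal R:=\min\Big\{T,\ \sqrt{TV/K}+\min\big\{T^{1/3}(V/p)^{2/3}r^{-1/3},\ T^{2/3}(V/p)^{1/3}\big\}\Big\}.\tag{3}$$

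**Related Work** With exact gradients, Wan, Zhang and Song [3] sharpened the bound of [1] to $\mathcal O(\sqrt{T(1+V_T)})$. Kamijima, Marumo and Takeda [4] recently used acceleration and projections to obtain tracking error $\mathcal O(\delta^{2/3})$ under per-round variation $\delta$, which corresponds to regret $T^{1/3}V^{2/3}$. For static regret, sharp tradeoffs with the number of linear programs are now known [5], [6]. All of these works use whole gradients. Online coordinate descent is studied in [7]. For subsampled gradients under the budget (2) alone, the best guarantee we know is $T^{2/3}(V/p)^{1/3}$, obtained from [2] with noise variance $1/p$.

For a fixed objective, stored entries are known to remove the sampling noise. We use the SEGA estimator of Hanzely, Mishchenko and Richtárik [8]; see [9] for an accelerated relative and [10] for a Frank-Wolfe relative. We place it inside the conditional gradient sliding scheme of Lan and Zhou [11], and cancel part of its variance by co-coercivity, as in [12]. Under drift the variance no longer vanishes. Our task is to bound what remains and to show that no method can do better.

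**Contributions**

- We attain (3) with a projection-free method that sees one subsampled gradient per round, at the point played (Sec. III-A). On a fixed set with nonempty interior, the exponent of $T$ falls from $2/3$ to $1/2$ with one linear program per round, and to $1/3$ with many.
- We prove a matching lower bound in all five parameters, without logarithmic gaps (Sec. IV-A). Its main term applies to every learner, including those that project, observe loss values and choose their own entries.
- We show that deterministic sampling is polynomially worse. On a ball its rate is $\sqrt{TV/p}$, which a tuning-free Frank-Wolfe method attains up to a logarithm. On a flat set it can force linear regret when $V_T=0$ (Secs. III and IV-B).

| Reference | Feedback | Work per round | Rate |
|---|---|---|---|
| [3] | exact | 1 linear program | $\mathcal O(\sqrt{TV})$ |
| [4] | exact | projection | $\mathcal O(T^{1/3}V^{2/3})$ |
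| [1] | unbiased noise | 1 linear program | $\mathcal O(T^{5/6})$ for bounded drift |
| [2] | unbiased noise | projection | $\Theta(T^{2/3}V^{1/3})$ |
| This work | cyclic entries, ball | 1 linear program or projection | $\tilde\Theta(\sqrt{TV/p})$ |
| This work | random entries, $r\ge V/(pT)$ | $K$ linear programs | $\Theta(\sqrt{TV/K}+T^{1/3}(V/p)^{2/3}r^{-1/3})$ |
| This work | random entries, $r\le V/(pT)$ | $K$ linear programs | $\Theta(T^{2/3}(V/p)^{1/3})$ |

TABLE I: Dynamic regret for smooth convex losses, with $1\le V\le pT$.

Sec. II gives the model and the algorithms, Sec. III the upper bounds, and Sec. IV the lower bounds. Sec. V concludes. The lemmas are proved in the appendices.

## II. Frank-Wolfe Method

A linear oracle returns a point $\mathrm{LO}(g)\in\arg\min_{v\in\mathcal X}\langle g,v\rangle$, where $\mathcal X\subset\mathbb R^d$. A learner *with budget $K$* is given a ball of radius $r$ inside $\mathcal X$ (a point if $r=0$). It calls the oracle at most $K$ times per round, and plays in the convex hull of the ball and the answers received. This is the usual model of projection-free methods [13], with the ball added. Budget $K=\infty$ means unrestricted access to $\mathcal X$.

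### A. Partial Feedback

The losses are fixed before play. After playing $x_t$, the learner sees an orthogonal projection $P_t$ and the vector $P_t\nabla F_t(x_t)$. We consider two patterns.

- *Cyclic sampling.* The coordinates are split into $B=1/p$ equal groups, which are shown in turn.
- *Random sampling.* Each $P_t$ is independent of the past and of $x_t$, and $\mathbb E P_t=pI$.

**Example 1.** In *entry sampling*, each coordinate is shown independently with probability $p$. This models the experiments of [1], where $\mathcal X$ is a nuclear-norm ball of $m\times n$ matrices and $r=1/(2\sqrt{\min(m,n)})$. Random sampling also covers one directional derivative along a uniform unit vector, with $p=1/d$. It likewise covers one product of an $m\times n$ gradient matrix with a uniform unit vector, with $p=1/n$.

For cyclic sampling, the natural method waits until it has seen every entry and then takes a Frank-Wolfe step. Algorithm 1 does this with a step size set by the gap, as in [3].

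> **Algorithm 1** Fill-in Frank-Wolfe
>
> 1. **Initialize** $z_1\in\mathcal X$.
> 2. **for** $j=1,2,\dots$ **do**
> 3. Play $z_j$ for $B$ rounds and assemble the observed entries into a vector $g_j$.
> 4. **Compute** $v_j=\mathrm{LO}(g_j)$ and $\gamma_j=\min\{1,\langle g_j,z_j-v_j\rangle\}$.
> 5. **Update** $z_{j+1}=(1-\gamma_j)z_j+\gamma_jv_j$.
> 6. **end for**

**Batching and Sliding** The entries of $g_j$ come from different losses, so $g_j$ is biased. Random sampling lets us turn this bias into variance. Following [8], we keep a table $m_t$ and form a corrected estimate $g_t$:
$$m_t=m_{t-1}+P_t\big(\nabla F_t(x_t)-m_{t-1}\big),\qquad g_t=m_{t-1}+\frac{m_t-m_{t-1}}{p}.\tag{4}$$
Algorithm 2 averages these estimates and takes an accelerated step, whose proximal subproblem it solves by Frank-Wolfe [11]. It stores a constant number of vectors.

> **Algorithm 2** Subsampled Sliding Frank-Wolfe
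>
> 1. **Require** an even integer $N\ge2$ and a positive integer $\ell\ge N/K$. Put $\tau=1/N$.
> 2. **Initialize** $y_0=w_0\in\mathcal X$ and $m_0=0$.
> 3. **for** $j=1,2,\dots$ **do**
> 4. Play $z_j=(1-\tau)y_{j-1}+\tau w_{j-1}$ for a block of $2\ell$ rounds, applying (4) in each.
> 5. Let $\bar g_j$ be the mean of $g_t$ over the first $\ell$ rounds. Put $Q_j(w)=\langle\bar g_j,w\rangle+2\tau\|w-w_{j-1}\|^2$.
> 6. During the last $\ell$ rounds, start from $w^0=w_{j-1}$ and **compute**, for $i=0,\dots,N-1$,
> $$v^i=\mathrm{LO}(\nabla Q_j(w^i)),\quad s^i=\langle\nabla Q_j(w^i),w^i-v^i\rangle,\quad w^{i+1}=w^i+\min\{1,\tfrac{s^i}{4\tau}\}(v^i-w^i).$$
> 7. Let $w_j$ be the $w^i$ with least $s^i$. **Update** $y_j=(1-\tau)y_{j-1}+\tau w_j$.
> 8. **end for**

## III. Dynamic Regret Analysis

We work under the following assumptions.

**Assumption 1.** *The set $\mathcal X$ is convex and compact, has diameter at most $1$, and contains a Euclidean ball of radius $r\ge0$.*

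**Assumption 2.** *Each $F_t:\mathbb R^d\to\mathbb R$ is convex with $1$-Lipschitz gradient, and $\|\nabla F_t\|\le1$ on $\mathcal X$.*

**Assumption 3.** *$V_T\le V$, where $V\ge1$.*

The unit constants are a choice of scale. For diameter $D$, smoothness $L$ and gradient bound $G$, divide lengths by $D$ and losses by $\max\{LD^2,GD\}$. The assumptions give $0\le h_t\le1$ on $\mathcal X$, so regret never exceeds $T$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $a/0=\infty$ for all $a\ge0$. We put $F_t=F_1$ for $t<1$ and $F_t=F_T$ for $t>T$. This lets us complete the last block of either algorithm, which can only increase its regret. Finally, $\|\cdot\|_{\mathcal X}$ is the supremum norm on $\mathcal X$, and $V(s,t)=\sum_{s<i\le t}\|F_i-F_{i-1}\|_{\mathcal X}$.

The first lemma, an inequality of Landau-Kolmogorov type, says how quickly a stored entry goes out of date.

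**Lemma 1.** *Under Assumptions 1-2, for all $s\le t$ and $x\in\mathcal X$,*
$$\|\nabla F_t(x)-\nabla F_s(x)\|^2\le\psi(s,t):=9\min\{1,\ V(s,t)/r\}.$$

The proof is in Appendix A. The lemma already suffices for cyclic sampling.

**Theorem 1.** *Under Assumptions 1-3 and cyclic sampling, Algorithm 1 satisfies*
$$\mathbf{Reg}_T^D\le C\log(2B)\sqrt{BTV/r}.$$

*Proof.* We may assume $r>0$ and $BV\le T$. There are then $J\le2T/B$ iterations. Let $t_j$ be the first round of iteration $j$, and put $V_j=V(t_j,t_{j+1})$ and $e_j=\|g_j-\nabla F_{t_j}(z_j)\|$.

We bound $e_j$ by dyadic chaining. For $0\le i<B$, let $a_i=\nabla F_{t_j+i}(z_j)$, and let $i_k$ be $i$ rounded down to a multiple of $2^k$. Then
$$g_j-a_0=\sum_{0\le k<\log_2B}\ \sum_{i<B}P_{t_j+i}(a_{i_k}-a_{i_{k+1}}).$$
Fix $k$ and group the inner sum by the value of $i_k$. Different groups involve disjoint coordinates, and the nonzero groups involve disjoint time intervals $[i_{k+1},i_k]$. By Lemma 1 the inner sum has squared norm at most $9V_j/r$. Hence $\sum_je_j^2\le C\log^2(2B)V/r$.

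Since $\langle g_j,z_j-v_j\rangle\ge\gamma_j\ge0$, smoothness gives
$$F_{t_j}(z_{j+1})-F_{t_j}(z_j)\le-\gamma_j^2+\gamma_je_j+\gamma_j^2/2\le-\gamma_j^2/4+e_j^2.$$
The left sides sum to at least $-1-2V$, so $\sum_j\gamma_j^2\le C\log^2(2B)V/r$. By convexity and $h_{t_j}\le1$, we have $h_{t_j}(z_j)\le\gamma_j+e_j$. The regret is therefore at most $B\sum_j(\gamma_j+e_j+2V_j)$. Cauchy-Schwarz and $BV\le\sqrt{BTV}$ finish the proof. □

Thus reusing entries already recovers the exponent $1/2$, with no knowledge of $V$ or $r$. Random sampling can also remove the factor $\sqrt{B/r}$, as we show next.

### A. Regret Analysis under Random Sampling

Block $j$ of Algorithm 2 starts at round $t_j=2\ell(j-1)+1$, and there are $J=\lceil T/(2\ell)\rceil$ blocks. Let $\Phi_j$ be the mean of $F_t$ over the first $\ell$ rounds of block $j$. Define
$$\sigma_j^2=\mathbb E\|\bar g_j-\nabla\Phi_j(z_j)\|^2,\qquad \mu_j=\mathbb E\|\nabla\Phi_j(z_j)-\nabla\Phi_j(z_{j-1})\|^2,\qquad W=\min\{pT,\ V/r\}.$$

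**Lemma 2.** *Let Assumptions 1-3 hold. Given the history before block $j$, the vector $\bar g_j$ has mean $\nabla\Phi_j(z_j)$. If $W\ge1$ and $6/p\le\ell\le12T$, then*
$$\sum_{j=1}^J\sigma_j^2\le\frac{1}{(p\ell)^2}\Big(16\sum_{j=2}^J\mu_j+CW\Big).$$

The proof is in Appendix B. The first term is caused by the learner's own movement and the second by drift. The next lemma, proved in Appendix C, supplies a negative term that cancels the first.

**Lemma 3.** *Under Assumptions 1-2, for every deterministic $u\in\mathcal X$,*
$$\begin{aligned}\tau\,\mathbb E[\Phi_j(y_{j-1})-\Phi_j(u)]\le{}&\mathbb E[\Phi_j(y_{j-1})-\Phi_j(y_j)]+2\tau^2\,\mathbb E\big[\|w_{j-1}-u\|^2-\|w_j-u\|^2\big]\\&+32\tau^3+\tfrac14(\sigma_j^2-A_j),\end{aligned}\tag{5}$$
*where $A_j=\mathbb E\|\nabla\Phi_j(y_{j-1})-\nabla\Phi_j(z_j)\|^2+\mathbb E\|y_j-z_j\|^2$. Moreover, for all $t$ and $j$,*
$$h_t(z_j)\le2h_t(y_{j-1})+\tau^2.\tag{6}$$

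Inequality (6) is needed because the learner pays for the points at which it sees gradients.

**Theorem 2.** *Let Assumptions 1-3 hold under random sampling, and put*
$$\epsilon=\max\Big\{\Big(\frac V{KT}\Big)^{1/2},\ \Big(\frac{WV}{p^2T^2}\Big)^{1/3}\Big\}.$$
*If $\epsilon\le1$, then Algorithm 2 with $N=2\lceil\epsilon^{-1/2}\rceil$ and $\ell=6\lceil\epsilon^{3/2}T/V\rceil$ respects the budget $K$ and satisfies $\mathbb E\,\mathbf{Reg}_T^D\le CT\epsilon$. Consequently, regret $\mathcal O(\mathcal R)$ is attainable for all parameter values.*

*Proof.* From $\epsilon\le1$ we get $V\le pT$, and so $W\ge V\ge1$. The definition of $\epsilon$ gives
$$\epsilon^{3/2}T/V\ge p^{-1}\sqrt{W/V}\ge1,\qquad K\epsilon^{3/2}T/V\ge\epsilon^{-1/2}.$$
Therefore
$$6/p\le\ell\le12T,\qquad W/(p\ell)^2\le V,\qquad N\le K\ell,\qquad \ell N\le48\,\epsilon T/V.\tag{7}$$

Inserting $\nabla\Phi_j(y_{j-1})$ in the definition of $\mu_j$ and using smoothness gives $\sum_j\mu_j\le2\sum_jA_j$. By Lemma 2 and (7),
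$$\sum_j(\sigma_j^2-A_j)\le CV.\tag{8}$$

Next, averaging over the $\ell$ positions in a half-block shows that $\sum_j\|\Phi_{j+1}-\Phi_j\|_{\mathcal X}\le V$. Hence
$$\sum_j[\Phi_j(y_{j-1})-\Phi_j(y_j)]\le\Phi_1(y_0)-\Phi_J(y_J)+V\le1+2V.\tag{9}$$

Split the blocks into at most $J\tau+1$ consecutive groups of at most $N$ blocks. Within each group, let $u_j$ be one fixed minimizer of the group's first loss. Sum (5) with $u=u_j$. The distance terms telescope within each group, so (8) and (9) give
$$\sum_j\mathbb E[\Phi_j(y_{j-1})-\Phi_j(u_j)]\le C\,(NV+J/N^2).$$

Suppose that round $t$ lies in block $j$, and let $V'$ be the variation within the group of that block. Then $h_t(y)\le\Phi_j(y)-\Phi_j(u_j)+3V'$ for all $y\in\mathcal X$. A group has at most $2\ell N$ rounds, and $2\ell J\le25T$. Using (6) and then (7),
$$\mathbb E\,\mathbf{Reg}_T^D\le C\,(\ell NV+T/N^2)\le CT\epsilon.$$
Finally, $T\min\{1,\epsilon\}\le\mathcal R$, and when $\epsilon>1$ any learner has regret at most $T$. □

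The rate has a simple reading. During the $1/p$ rounds needed to refresh the table, the loss typically moves by $\delta=V/(pT)$. By Lemma 1 its gradient moves by about $\nu=\sqrt{\min\{1,\delta/r\}}$ at most. Averaging an unbiased error of size $\nu$ down to $\epsilon$ takes $\nu^2/\epsilon^2$ refreshes, during which the loss drifts by $\delta\nu^2/\epsilon^2$. Equating this with $\epsilon$ gives $\epsilon^3=\delta\nu^2$.

## IV. Lower Bounds

It suffices to construct instances that meet Assumptions 1-3 up to absolute constants, with inradius at least $r$ times the bound used for the diameter. Rescaling the variable and the losses then restores the assumptions and changes regret by a constant factor.

Write $P_U$ for the orthogonal projection onto a subspace $U$, and $P_\Omega$ for the projection onto a set $\Omega$ of coordinates. We place the useful part of the gradient in $U$ and mask it by a vector of $U^\perp$, as in the wiretap codes of Ozarow and Wyner [14]. The subspace comes from an erasure-robust frame [15], [16]. Appendix D proves the version that we need.

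**Lemma 4.** *Let $\eta=10^{-6}$. For every large enough multiple $d$ of $8$, there is a subspace $U\subset\mathbb R^d$ of dimension $d/8$ with the following property. For each set $\Omega$ of at most $3d/4$ coordinates, there is a linear map $\Lambda_\Omega:\mathbb R^d\to U^\perp$ such that, for all $y$,*
$$P_\Omega\Lambda_\Omega y=P_\Omega y,\qquad \|\Lambda_\Omega y\|\le\|P_\Omega y\|/\eta.$$

In this section $p\le1/2$, and a *sweep* consists of $\lfloor1/(2p)\rfloor$ consecutive rounds. The horizon contains at most $4pT$ boundaries between sweeps.

### A. Random and Adaptive Sampling

**Theorem 3.** *Let $0<p\le1/2$, $0\le r\le1/12$ and $V\ge1$. Put*
$$\delta=\min\{1,V/(pT)\},\qquad \nu^2=\min\{1,\delta/r\},\qquad \epsilon=(\delta\nu^2)^{1/3}.$$
*In a sufficiently high dimension there is a set $\mathcal X$ on which, under entry sampling, every randomized learner has $\mathbb E\,\mathbf{Reg}_T^D\ge T\epsilon/C$ for some losses satisfying Assumptions 1-3. This holds even if the learner knows $\mathcal X$ and observes $F_t(x_t)$. It also holds if, in each round, the learner itself chooses the fraction $p$ of the entries to be shown.*

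The set will be a wedge. Near its edge, a large masking vector costs little variation because the wedge is thin there. Farther out the mask must be weaker. We therefore use a mask at every dyadic distance from the edge, so that a learner who moves out for a cleaner signal pays for it in loss.

*Proof.* Note that $\delta\le\nu^2\le1$. Hence $\epsilon^{3/2}\le\nu^2$ and $\epsilon/\delta=\nu^2/\epsilon^2\ge1$.

*Step 1: the instance.* Take $U$ from Lemma 4 and put $\varrho=6r\le1/2$. Write actions as $(\theta,x)\in\mathbb R\times\mathbb R^d$, and let
$$\mathcal X=\{(\theta,x):\ 0\le\theta\le1,\ \|P_Ux\|\le1,\ \|P_{U^\perp}x\|\le\varrho\theta\}.$$
This set has diameter less than $3$ and contains the ball of radius $3r$ about $(3/4,0)$.

Let $\beta_k=2^k\nu$ and $\nu_k=2^{-k}\nu$. Let $\kappa\ge0$ be the least integer with $\beta_\kappa\ge\sqrt\epsilon$. Then $\beta_\kappa\le2$, and $\beta_\kappa\le2\sqrt\epsilon$ if $\kappa\ge1$.

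Group the sweeps into *phases* of $\lceil\epsilon/\delta\rceil$ sweeps, truncating the last phase at $T$. Independently, draw

- $\omega\sim\mathcal N(0,P_U/(4d))$ for each phase, and
- $\xi_0,\dots,\xi_\kappa\sim\mathcal N(0,P_{U^\perp}/(4d))$ for each sweep.

With $c=\eta/50$, set
$$a_k=\nu_k\xi_k,\quad s_k=\nu\quad(k<\kappa),\qquad\quad a_\kappa=\nu_\kappa\xi_\kappa+c\epsilon\omega,\quad s_\kappa=\beta_\kappa.$$
Let $\phi$ be the convex function that vanishes on $[4,\infty)$ and has derivative $\phi'(s)=\max\{-1,s-4\}$ for $s\le4$. The loss during a sweep is
$$F(\theta,x)=\Big(2+\sum_{k=0}^\kappa s_k\Big)\theta+\sum_{k=0}^\kappa s_k\beta_k\,\phi(\alpha_k),\qquad \alpha_k=\frac{\theta}{\beta_k}-\frac{\langle a_k,x\rangle}{s_k\beta_k}.\tag{10}$$

*Step 2: admissibility.* Let $\mathcal G$ be the event that every drawn vector has norm at most $1$. Its probability tends to $1$ as $d\to\infty$ with the other parameters fixed. Assume $\mathcal G$ in this step.

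The function $F$ is convex on the whole space. We have $\|a_k\|\le2s_k$, $\sum_ks_k\le2\beta_\kappa\le4$ and $\sum_ks_k/\beta_k\le3$. So $\nabla F$ is bounded by an absolute constant and is $15$-Lipschitz.

On $\mathcal X$ we have $|\langle\xi_k,x\rangle|\le\varrho\theta$ and $|\langle\omega,x\rangle|\le1$. Thus $|\alpha_k-\theta/\beta_k|\le\theta/(2\beta_k)+1$, and
$$\theta\le\beta_k\ \Rightarrow\ \phi'(\alpha_k)=-1,\qquad\quad \theta\ge10\beta_k\ \Rightarrow\ \phi(\alpha_k)=0.\tag{11}$$
Since $\phi$ is $1$-Lipschitz and $\nu_k=\nu^2/\beta_k$, redrawing the $\xi_k$ changes $F(\theta,x)$ by at most
$$\sum_{k:\ \theta<10\beta_k}2\varrho\,\nu^2\,\frac{\theta}{\beta_k}\le40\varrho\nu^2\le240\,\delta.$$
Redrawing $\omega$ changes it by at most $2\epsilon$, and this happens at most $4pT\delta/\epsilon$ times. Hence $V_T\le CpT\delta\le CV$.

Finally, $\phi(s)\ge\phi(0)-s$, with equality for $s\le3$, and $|\sum_k\nu_k\langle\xi_k,x\rangle|\le\theta$ on $\mathcal X$. Comparing with the feasible point $(0,-\omega/\|\omega\|)$ gives
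$$h_t(\theta,x)\ge\theta+c\epsilon\big(\|\omega\|+\langle\omega,x\rangle\big).\tag{12}$$
Both terms on the right are nonnegative.

*Step 3: an auxiliary game.* Let $k(\theta)$ be the least $k\le\kappa$ with $\theta\le\beta_k$, or $\kappa$ if there is none. Put $Y_k=\sum_{l\ge k}a_l$ and $b_k=-\phi'(\alpha_k)$. On $\mathcal G$, (11) shows that, with $k=k(\theta)$,
$$\nabla_xF(\theta,x)=b_kY_k+\sum_{l<k}b_l(Y_l-Y_{l+1}).\tag{13}$$
The $b_l$, the value of $F$ and $\partial_\theta F$ are determined by $\theta$ and the numbers $\langle a_l,x\rangle$.

Let $\Omega_t$ be the set of $x$-coordinates shown in round $t$. With probability tending to $1$, every $\Omega_t$ has at most $\frac32pd$ elements. In the auxiliary game a larger set is replaced by the empty set. When $(\theta_t,x_t)$ is played, we record

- (i) the entries in $\Omega_t$ of each of $Y_0,\dots,Y_{k(\theta_t)}$, and
- (ii) the $\kappa+1$ numbers $\langle a_l,x_t\rangle$.

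The learner's feedback is computed from this record using (13), whether or not $\mathcal G$ holds. The auxiliary and true games coincide with probability tending to $1$.

*Step 4: what one phase reveals.* Fix a phase of the auxiliary game. Its length $n$ satisfies $n\le\nu^2/(p\epsilon^2)$. Stack the vectors drawn for this phase and multiply by $2\sqrt d$. This gives a standard Gaussian vector $Z$ in the direct sum of $U$ and copies of $U^\perp$. Let $\Pi$ be the projection onto the summand $U$.

Each recorded number is a linear functional of $Z$, chosen from the earlier record and from randomness independent of $Z$. Let $\mathcal L$ be the span of these functionals at the end of the phase. Condition on the record and that randomness. By induction on the number of functionals, $Z$ is then Gaussian with covariance $I-P_{\mathcal L}$.

Let $\hat\omega$ be the conditional mean of $\omega$, and let $\mathcal L_1$ be the span of the functionals of type (i). The law of total variance gives
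$$4d\;\mathbb E\|\hat\omega\|^2=\mathbb E\operatorname{tr}(\Pi P_{\mathcal L})\le\mathbb E\operatorname{tr}(\Pi P_{\mathcal L_1})+n(\kappa+1).\tag{14}$$

For sweep $j$ of the phase, let $\Omega_{j,k}$ be the set of recorded entries of $Y_k$, and put $\Omega_{j,\kappa+1}=\emptyset$. These sets decrease in $k$ and have at most $3d/4$ elements. For $u\in U$ define
$$\zeta_{j,k}=-\frac{c\epsilon}{\nu_k}\big(\Lambda_{\Omega_{j,k}}-\Lambda_{\Omega_{j,k+1}}\big)u\ \in U^\perp.$$
Then $c\epsilon u+\sum_{l\ge k}\nu_l\zeta_{j,l}=c\epsilon(u-\Lambda_{\Omega_{j,k}}u)$, which vanishes on $\Omega_{j,k}$. So the stacked vector $(u,\zeta)$ is orthogonal to $\mathcal L_1$, and
$$\|P_{\mathcal L_1}(u,0)\|^2\le\sum_{j,k}\|\zeta_{j,k}\|^2\le\frac{4c^2\epsilon^2}{\eta^2\nu^2}\sum_{j,k}4^k\|P_{\Omega_{j,k}}u\|^2.$$
Sum over an orthonormal basis of $U$, for which $\sum_u\|P_\Omega u\|^2\le|\Omega|$. Round $t$ adds at most $\frac32pd$ entries to each $\Omega_{j,k}$ of its sweep with $k\le k(\theta_t)$. Therefore
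$$\operatorname{tr}(\Pi P_{\mathcal L_1})\le\frac{8c^2\epsilon^2pd}{\eta^2\nu^2}\sum_t4^{k(\theta_t)}.\tag{15}$$
If $k=k(\theta)\ge1$, then $\beta_k<2\theta$ and $\beta_k\le2\sqrt\epsilon$, so
$$4^k=\beta_k^2/\nu^2\le4\theta\sqrt\epsilon/\nu^2\le4\theta/\epsilon.$$
Combining this with (14), (15) and the bound on $n$ yields
$$\mathbb E\|\hat\omega\|^2\le\frac{2c^2}{\eta^2}\Big(1+\frac4{n\epsilon}\,\mathbb E\sum_t\theta_t\Big)+\frac{n(\kappa+1)}{4d}.\tag{16}$$

*Step 5: conclusion.* Let $S$ be the sum of the right side of (12) over the phase. If $\mathbb E\sum_t\theta_t\ge n\epsilon$, then $\mathbb ES\ge n\epsilon$.

Otherwise (16) gives $\mathbb E\|\hat\omega\|\le0.07$ for large $d$. Also $\mathbb E\|\omega\|\to1/\sqrt{32}>0.17$. Each action is determined by the variables on which we conditioned, so
$$\mathbb E\langle\omega,x_t\rangle=\mathbb E\langle\hat\omega,x_t\rangle\ge-\mathbb E\|\hat\omega\|.$$
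In both cases $\mathbb ES\ge cn\epsilon/10$. The sum over all phases thus has mean at least $cT\epsilon/10$.

This sum has second moment bounded independently of $d$. Discarding the event that $\mathcal G$ fails or that some $\Omega_t$ is too large therefore changes its mean by $o(1)$. Outside that event, the sum is at most the true regret, by (12). Hence some realization in $\mathcal G$ forces expected regret at least $cT\epsilon/20$. □

The remaining term of (3) is the price of avoiding projections. It follows from the sparsity argument of [13], [17], applied phase by phase in Appendix E.

**Lemma 5.** *Let $r\le1/12$, $V\ge1$ and $KV\le T$. There is an instance satisfying Assumptions 1-3 on which every learner with budget $K$ has regret at least $\sqrt{TV/K}/C$, even if it knows the losses in advance.*

**Corollary 1.** *Let $0<p\le1/2$, $0\le r\le1/12$, $V\ge1$ and $K\in\{1,2,\dots,\infty\}$. Under entry sampling, the minimax expected dynamic regret of learners with budget $K$, over all dimensions and all instances satisfying Assumptions 1-3, lies between $\mathcal R/C$ and $C\mathcal R$.*

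*Proof.* Theorem 2 gives the upper bound. With $\epsilon$ as in Theorem 3, we have $\mathcal R\le\min\{T,\sqrt{TV/K}\}+T\epsilon$. Theorem 3 accounts for the second term, and Lemma 5 for the first when $KV\le T$. When $KV>T$, the first term is at most $\min\{T,V\}\le T\delta\le T\epsilon$. □

Corollary 1 says exactly when the gap in [1] closes for entry sampling. Take $K=1$ and let $V/T\to0$. The exact-gradient rate $\mathcal O(\sqrt{TV})$ is attainable if and only if
$$p\sqrt r=\Omega\big((V/T)^{1/4}\big).$$
For bounded variation and a fixed set with nonempty interior, it is enough to see a fraction $T^{-1/4}$ of one gradient per round. At the other extreme, if flat sets are allowed, losing half of the entries is as harmful as general noise.

### B. Deterministic Sampling

For a fixed objective, cycling through the entries reconstructs the gradient exactly, so an accelerated method is only slowed by the factor $1/p$. Under drift, cycling changes the exponent.

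**Theorem 4.** *Fix $T$, $V\ge1$ and $p\le1/2$, and let $d$ be a large enough multiple of $8$. Suppose that at most $pd$ entries are shown per round, and that they are either scheduled in advance or chosen by a deterministic learner. Then, for any budget including $K=\infty$:*

1. *On a Euclidean ball, some losses satisfying Assumptions 1-3 force $\mathbb E\,\mathbf{Reg}_T^D\ge\min\{T,\sqrt{TV/p}\}/C$.*
2. *On some set with empty interior, some such losses with $V_T=0$ force $\mathbb E\,\mathbf{Reg}_T^D\ge T/C$.*

*Proof.* Let $\mathcal X$ be the unit ball and $\epsilon=\min\{1,\sqrt{V/(pT)}\}$. First run the learner on the fixed loss $H(x)=\|P_{U^\perp}x\|^2/(2\eta^2)$. In this run, the set $\Omega_j$ of entries shown in sweep $j$ is deterministic and has at most $d/2$ elements.

Draw $\omega$ uniformly from the unit sphere of $U$, and put $\xi_j=-\Lambda_{\Omega_j}\omega$. Let $\chi$ be the odd function with $\chi'(s)=\min\{1,\max\{0,2-|s|\}\}$. In sweep $j$ use the loss
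$$F(x)=H(x)+\epsilon\langle\omega,x\rangle+\epsilon^2\chi\big(\langle\xi_j,x\rangle/\epsilon\big).$$
The device of hiding a slope inside a thin slab is familiar from approximately convex optimization [18].

Since $\chi'$ is $1$-Lipschitz and $\xi_j\xi_j^\top\preceq\eta^{-2}P_{U^\perp}$, this loss is convex. Its smoothness and its gradient on $\mathcal X$ are bounded by absolute constants. Since $|\chi|\le3/2$, we have $V_T\le12pT\epsilon^2\le12V$.

Wherever $|\langle\xi_j,x\rangle|\le\epsilon$, the gradients of $F$ and $H$ agree on $\Omega_j$. The actions $x_t$ of the run on $H$ are independent of $\omega$, so
$$\mathbb E\langle\omega,x_t\rangle^2\le8/d,\qquad \mathbb E\langle\xi_j,x_t\rangle^2\le8/(\eta^2d).$$
For large $d$, with probability at least $1/2$, all these inner products are at most $\epsilon/4$ in absolute value. On that event the learner makes the same run on the true losses. Then $F_t(x_t)\ge-\epsilon/2$ in every round, while $F_t(-\omega)=-\epsilon$. This proves the first claim.

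For the second, take $\epsilon=1$ and let $\mathcal X$ be the unit ball of $U$. Every loss equals $\langle\omega,x\rangle$ on $\mathcal X$, so $V_T=0$, and the same argument applies. □

By Theorems 1 and 4, Algorithm 1 is optimal up to $\log(2B)$ for cyclic sampling on a ball, even among methods that project.

## V. Conclusions and Future Work

We determined the minimax dynamic regret of learning smooth convex losses from randomly subsampled gradients. Three features govern it: the number of linear programs per round, the drift during one refresh of the gradient table, and the thickness of the feasible set. On thick sets, Frank-Wolfe loses only a constant factor by discarding most of each gradient, provided that the entries are drawn at random.

Several questions remain. Algorithm 2 is tuned using $V$ and $r$, and we do not know whether (3) is attainable without them. Our lower bounds use dimensions that grow with $T$, and they concern entries rather than arbitrary directional derivatives. For cyclic sampling, the exact dependence on $r$ is open.

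## Appendix A: Proof of Lemma 1

Let $E=F_t-F_s$. Its gradient is $2$-Lipschitz and has norm at most $2$ on $\mathcal X$, so we may assume $V(s,t)<r$. Let $\theta\in(0,1]$. Shrinking the inner ball toward $x$ by the factor $\theta$ gives a ball in $\mathcal X$ of radius $\theta r$, all of whose points lie within $\theta$ of $x$.

Apply the mean value theorem to $E$ along the diameter of this ball parallel to $\nabla E(x)$. At some point of the diameter, the directional derivative is at most $\|E\|_{\mathcal X}/(\theta r)$. Hence
$$\|\nabla E(x)\|\le\frac{V(s,t)}{\theta r}+2\theta.$$
Take $\theta=\sqrt{V(s,t)/r}$, or let $\theta\to0$ if $V(s,t)=0$. □

## Appendix B: Proof of Lemma 2

In block $j$,
$$g_t-\nabla F_t(z_j)=(p^{-1}P_t-I)\big(\nabla F_t(z_j)-m_{t-1}\big).$$
These are martingale differences, with conditional second moments at most $p^{-1}\|\nabla F_t(z_j)-m_{t-1}\|^2$. This proves unbiasedness and gives
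$$\sigma_j^2\le\frac1{p\ell^2}\sum_{t=t_j}^{t_j+\ell-1}\mathbb E\|m_{t-1}-\nabla F_t(z_j)\|^2.\tag{17}$$

Define
$$e_j=\mathbb E\|m_{t_j-1}-\nabla F_{t_j}(z_j)\|^2,\qquad q_t=\sum_{i\ge1}p(1-p)^{i-1}\psi(t-i,t).$$
Let $s$ be a round of block $j$, and let $a$ be a vector determined before the block. Orthogonality of $P_s$ gives
$$\mathbb E\|m_s-a\|^2=(1-p)\,\mathbb E\|m_{s-1}-a\|^2+p\,\mathbb E\|\nabla F_s(z_j)-a\|^2.$$
Let $t=t_j+n$ with $0\le n\le2\ell$. Unroll this identity with $a=\nabla F_t(z_j)$ and apply Lemma 1:
$$\begin{aligned}\mathbb E\|m_{t-1}-\nabla F_t(z_j)\|^2&\le2(1-p)^n\big(e_j+\psi(t_j,t)\big)+\sum_{i=1}^np(1-p)^{i-1}\psi(t-i,t)\\&\le2(1-p)^ne_j+2q_t.\end{aligned}\tag{18}$$
The last step uses $(1-p)^n=\sum_{i>n}p(1-p)^{i-1}$ and the monotonicity of $\psi(t-i,t)$ in $i$. Substituting in (17),
$$\sum_j\sigma_j^2\le\frac2{(p\ell)^2}\Big(\sum_je_j+p\sum_{t=1}^{2\ell J}q_t\Big).\tag{19}$$

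To bound $e_j$ for $j\ge2$, pass from $m_{t_j-1}$ to $\nabla F_{t_j}(z_j)$ through $\nabla F_{t_j}(z_{j-1})$, $\nabla\Phi_j(z_{j-1})$ and $\nabla\Phi_j(z_j)$. Apply (18), for block $j-1$, to the first of the four differences. Apply Lemma 1 to the second and fourth. This gives
$$e_j\le4\big[2(1-p)^{2\ell}e_{j-1}+2q_{t_j}+2\psi(t_j,t_{j+1})+\mu_j\big].$$
Since $8(1-p)^{2\ell}\le1/2$ and $e_1\le1$,
$$\sum_je_j\le2+8\sum_{j\ge2}\mu_j+16\sum_j\big(q_{t_j}+\psi(t_j,t_{j+1})\big).\tag{20}$$

It remains to bound $p\sum_tq_t$, $\sum_jq_{t_j}$ and $\sum_j\psi(t_j,t_{j+1})$ by $CW$. Every $q_t$ and $\psi$ is at most $9$, while $2\ell J\le25T$ and $\ell\ge6/p$. So all three are at most $CpT$. If $r>0$, then also
$$q_t\le\frac9r\sum_{s\le t}(1-p)^{t-s}\|F_s-F_{s-1}\|_{\mathcal X}.$$
Summing geometric series bounds the three quantities by $9V/r$, $18V/r$ and $9V/r$. Now combine (19), (20) and $W\ge1$. □

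## Appendix C: Proof of Lemma 3

We first recall the standard gap bound for the inner loop [17]. Put $\lambda=4\tau$, the smoothness of $Q_j$, and $\Delta_i=Q_j(w^i)-\min_{\mathcal X}Q_j\le s^i$. The step size minimizes $-\gamma s^i+\lambda\gamma^2/2$ over $[0,1]$. This has two consequences.

- We have $\Delta_{i+1}\le(1-\gamma)\Delta_i+\lambda\gamma^2/2$ for every $\gamma\in[0,1]$. Induction with $\gamma=2/(i+2)$ gives $\Delta_i\le2\lambda/(i+2)$ for $i\ge1$.
- Step $i$ decreases $Q_j$ by at least $\min\{s^i/2,(s^i)^2/(2\lambda)\}$.

So one of the last $N/2$ steps decreases $Q_j$ by at most $8\lambda/N^2$, and its gap is at most $8\lambda/N=32\tau^2$. Hence $\langle\nabla Q_j(w_j),w_j-u\rangle\le32\tau^2$. Multiply by $\tau$, expand, and use $y_j-z_j=\tau(w_j-w_{j-1})$:
$$\tau\langle\bar g_j,w_j-u\rangle\le32\tau^3+2\tau^2\big(\|w_{j-1}-u\|^2-\|w_j-u\|^2\big)-2\|y_j-z_j\|^2.\tag{21}$$

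A convex function $\Phi$ with $1$-Lipschitz gradient on $\mathbb R^d$ satisfies [19, Thm. 2.1.5]
$$\tfrac12\|\nabla\Phi(y)-\nabla\Phi(z)\|^2\le\Phi(y)-\Phi(z)-\langle\nabla\Phi(z),y-z\rangle\le\tfrac12\|y-z\|^2.$$
Take $z=z_j$. Apply the upper bound at $y_j=(1-\tau)y_{j-1}+\tau u+\tau(w_j-u)$, and the lower bound at $y_{j-1}$ and at $u$. Since $\tau\le1/2$,
$$\begin{aligned}\Phi_j(y_j)\le{}&(1-\tau)\Phi_j(y_{j-1})+\tau\Phi_j(u)+\tau\langle\nabla\Phi_j(z_j),w_j-u\rangle\\&+\tfrac12\|y_j-z_j\|^2-\tfrac14\|\nabla\Phi_j(y_{j-1})-\nabla\Phi_j(z_j)\|^2.\end{aligned}\tag{22}$$
With $\xi=\nabla\Phi_j(z_j)-\bar g_j$, Young's inequality gives
$$\tau\langle\xi,w_j-u\rangle\le\tau\langle\xi,w_{j-1}-u\rangle+\tfrac14\|\xi\|^2+\|y_j-z_j\|^2.\tag{23}$$
The first term on the right has mean zero. Substituting (21) and (23) in (22) and taking expectations proves (5).

For (6), the case $j=1$ holds because $z_1=y_0$. For $j\ge2$, the updates show that the reflected point $z'=2y_{j-1}-z_j$ equals $\tau y_{j-1}+(1-\tau)y_{j-2}$. It lies in $\mathcal X$, so $h_t(z')\ge0$. By smoothness,
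$$h_t(z_j)+h_t(z')\le2h_t(y_{j-1})+\|z_j-y_{j-1}\|^2\le2h_t(y_{j-1})+\tau^2.\qquad\square$$

## Appendix D: Proof of Lemma 4

Let $G$ be a $d\times(d/8)$ standard Gaussian matrix. We have $\Pr(\|G\|>\sqrt d+\sqrt{d/8}+s)\le e^{-s^2/2}$ for $s\ge0$ [20, Thm. II.13]. So $\|G\|\le2\sqrt d$ with probability tending to $1$.

Fix a unit vector $a$ and a set $A$ of $d/4$ coordinates. The Chernoff bound $\Pr(\chi^2_n\le sn)\le(es)^{n/2}$, valid for $0<s<1$, gives
$$\Pr\big(\|P_AGa\|\le4\eta\sqrt d\big)\le(64e\eta^2)^{d/8}.$$
Take a union bound over at most $2^d$ sets $A$ and over an $\eta$-net of the sphere with at most $(3/\eta)^{d/8}$ points. The total is at most $(49152\,e\,\eta)^{d/8}$, which tends to $0$. Thus some $G$ satisfies
$$\|P_AGa\|\ge2\eta\sqrt d\ge\eta\|Ga\|$$
for all such $A$ and all unit $a$. This $G$ is injective. Let $U$ be its range.

If $|\Omega|\le3d/4$, it follows that $\|P_\Omega P_U\|^2\le1-\eta^2$. So $M=P_\Omega P_{U^\perp}P_\Omega$ satisfies $M\succeq\eta^2I$ on the vectors supported in $\Omega$. Put $\Lambda_\Omega=P_{U^\perp}M^{-1}P_\Omega$, with the inverse taken on that space. Then $P_\Omega\Lambda_\Omega=P_\Omega$, and
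$$\|\Lambda_\Omega y\|^2=\langle P_\Omega y,M^{-1}P_\Omega y\rangle\le\|P_\Omega y\|^2/\eta^2.\qquad\square$$

## Appendix E: Proof of Lemma 5

Let $m=\lfloor\sqrt{KTV}\rfloor\le T$, $\epsilon=m/(KT)\le1$ and $n=\lceil8/\epsilon\rceil$. Write points as $(\theta,q,y)\in\mathbb R\times\mathbb R^{mn}\times\mathbb R^m$. The *atoms of type $j$* are the points $(0,\mathbf e_{j,i},\mathbf e_j)$ with $i\le n$.

Let $\mathcal X$ be the convex hull of all atoms and the unit ball about $(2,0,0)$. Its diameter is at most $4$. The learner is given this ball, and the oracle returns extreme points, which are atoms or points of the ball.

Split time into $m$ phases of at least $T/(2m)$ rounds. In phase $j$ use
$$F(\theta,q,y)=4\theta+\tfrac12\|q\|^2-\epsilon y_j.$$
Then $V_T\le2m\epsilon\le2V$. The mean of the atoms of type $j$ shows that $\min_{\mathcal X}F\le\epsilon/16-\epsilon$.

Let $\mathcal A$ consist of the atoms returned during the run and one arbitrary atom, so that $|\mathcal A|\le2KT$. Every action has the form $(1-b)x'+bx''$, with $x'\in\operatorname{conv}\mathcal A$ and $x''$ in the ball. Moving from $x'$ to the action raises $4\theta$ by at least $4b$. It lowers the other terms by at most $\sqrt2(1+\sqrt2)\,b\le4b$. So the action costs at least $F(x')$.

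For at least half of the indices $j$, the set $\mathcal A$ has at most $4/\epsilon$ atoms of type $j$. For these, Cauchy-Schwarz gives $\|q\|^2\ge\epsilon y_j^2/4$ at $x'$. Since $0\le y_j\le1$, the regret in each round of phase $j$ is at least
$$\epsilon(1-y_j+y_j^2/8)-\epsilon/16\ge\epsilon/16.$$
The total is at least $T\epsilon/64\ge\sqrt{TV/K}/128$. □
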